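# A Short Proof of Accelerated Convergence for Non-convex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhou, Zhang and Liang bounded the loss of Nesterov's method on the amplitude formulation of Gaussian phase retrieval by an accelerated linear term plus an error that measures non-convexity. We give a short, self-contained proof of their theorem. The loss is a quadratic minus a convex function, so reflecting one point through another turns a lower bound on its values into all the local gradient estimates that are needed. The lower bound follows by evaluating one convex function at finitely many points. The same argument keeps the iterates near the signal and shows that the error term can be dropped.**

## I. Introduction

Let $x\in\mathbb R^n$ be a fixed signal, and let $a_1,\dots,a_m$ be independent standard Gaussian vectors. Phase retrieval asks for $x$, up to sign, given these vectors and the magnitudes

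$$b_i=|a_i^\top x|,\qquad i=1,\dots,m.$$

The reshaped Wirtinger flow of [2] takes gradient steps, from a spectral starting point, on the problem

$$\textbf{(P)}\qquad \min_{z\in\mathbb R^n}\ \ell(z):=\frac1{2m}\sum_{i=1}^m\big(|a_i^\top z|-b_i\big)^2 .$$

Zhou, Zhang and Liang [1] added Nesterov's momentum. Their main result [1, Theorem 2] needs only order $n$ measurements. It gives the accelerated rate $(1-\sqrt{\mu/L})^t$, up to an error accumulated from violations of convexity along the iterates.

The proof is not printed in [1], but its route is indicated. One derives restricted strong convexity from the concentration results of [2], and then extends Nesterov's analysis [3]. Since restricted strong convexity holds only locally, a complete proof must also confine the iterates to a neighborhood of the signal. Our aim is to do all of this by a shorter route.

### A. Our Contributions

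We prove [1, Theorem 2] for every admissible pair $\mu,L$, with the same order of sample size and failure probability. The simplification has three sources.

1. *Only values of the loss are estimated.* Its shortfall from the least squares loss is bounded by a convex function, so a bound at the vertices of a polytope holds throughout it. We need no analysis of the measurements that change sign, and no continuity estimate between net points.
2. *One reflection gives the local geometry.* It yields restricted strong convexity and a bound on the non-convexity in a single inequality.
3. *One induction gives both confinement and the rate.*

The conclusion is stronger than the original one, as it also gives the accelerated rate with no error term. The only outside results used are the three textbook facts in Section I-C. The guarantee for the initialization, which [1] quotes from [2], is proved in the appendix.

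### B. Related Work

The local analysis in [2] estimates the conditional probability that a measurement changes sign, and then applies a net argument to a Lipschitz surrogate of the resulting indicator. Hand, Leong and Voroninski [4] instead develop concentration for non-Lipschitz matrix-valued functions. Lemmas 1 and 2 below take the place of such estimates. The principle that one-sided curvature converts control of values into control of subgradients is classical. Davis, Drusvyatskiy and Paquette [5] applied it to a different, weakly convex phase retrieval loss.

Xiong, Chi, Hu and Zhang [6] use robust control to find momentum parameters that give linear convergence under a local regularity condition. Closest to our conclusion is the theorem of Hermant, Aujol, Dossal and Rondepierre [7, Theorem 2]; see also [8]. It gives the exact accelerated rate for smooth, restricted strongly convex functions with curvature at least $-\sqrt{\mu L}$. It does not apply to **(P)**, whose concave kinks rule out every finite lower curvature bound.

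The potential function in Section III is the standard one for Nesterov's method [7], [9], [10]. Comparing a gradient step with a convex combination of the iterate and the minimizer is also a known device [11]. Lemma 3 is that calculation with the remainders retained, and we claim no novelty for it.

### C. Organization and Notations

Section II treats the geometry of **(P)**, Section III proves the theorem, and Section IV concludes.

The case $x=0$ is trivial, so by homogeneity we take $\|x\|=1$. We write $\mathcal B(r)$ for the closed ball of radius $r$ about $x$, and $s_+=\max\{s,0\}$. A statement holds *with high probability* (w.h.p.) if it has probability at least $1-\exp(-cm)$ whenever $m\ge Cn$. Here $c,C>0$ depend only on the numerical parameters fixed in the statement. We use the following facts from [12].

- **(F1)** The unit sphere of $\mathbb R^n$ has a $\frac12$-net of at most $5^n$ points [12, Lemma 5.2].
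- **(F2)** The average of $m$ i.i.d. variables of sub-exponential norm at most $K$ is within $s>0$ of its mean with probability at least $1-2\exp(-cm)$, where $c=c(s,K)>0$ [12, Corollary 5.17].
- **(F3)** Fix $s>0$ and a measurable $w:\mathbb R^n\to[0,8]$. Then w.h.p. $\frac1m\sum_i w(a_i)a_ia_i^\top$ is within $s$ of its mean in operator norm, with constants depending only on $s$ [12, Remark 5.40].

## II. Geometrical Properties of the Loss

As in [1], with $\operatorname{sgn}(0)=0$, define the gradient and the *non-convexity* by

$$\nabla\ell(z)=\frac1m\sum_{i=1}^m\big(a_i^\top z-b_i\operatorname{sgn}(a_i^\top z)\big)a_i,$$

$$e(z,y)=\ell(y)+\langle\nabla\ell(y),z-y\rangle-\ell(z).$$

Note that $\ell(x)=0$ and $\nabla\ell(x)=0$. We first bound the loss above and below by quadratics of almost equal curvature.

**Lemma 1.** *Fix $\delta\in(0,\frac17)$. There is $\rho\in(0,1)$, depending only on $\delta$, such that w.h.p.*

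$$-e(z,y)\le\tfrac{1+\delta}2\|z-y\|^2\qquad\text{for all }z,y\in\mathbb R^n,\tag{1}$$

$$\ell(z)\ge\tfrac{1-\delta}2\|z-x\|^2\qquad\text{for all }z\in\mathcal B(\rho).\tag{2}$$

*Proof.* By (F3), we may assume $\|\frac1m\sum_i a_ia_i^\top-I\|\le\delta/2$. Expanding the squares gives

$$-e(z,y)=\frac1{2m}\sum_i\big(a_i^\top(z-y)\big)^2-\frac1m\sum_i b_i\big(|a_i^\top z|-\operatorname{sgn}(a_i^\top y)\,a_i^\top z\big).$$

The last sum is nonnegative, which proves (1).

For (2), observe that all real $s,u$ satisfy

$$\big(|s+u|-|s|\big)^2\ge u^2-(2u^2-s^2)_+ .$$

Indeed, the left side equals $u^2$ if $|u|\le|s|$, and the right side is negative otherwise. Write $z=x+rh$ with $\|h\|=1$ and $0<r\le\rho$. Taking $s=a_i^\top x$ and $u=r\,a_i^\top h$, and averaging over $i$, we obtain

$$\frac{2\ell(z)}{r^2}\ge1-\frac\delta2-F(h),\qquad F(h):=\frac1m\sum_i\Big(2(a_i^\top h)^2-\frac{b_i^2}{\rho^2}\Big)_+ .$$

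It remains to show that $F\le\delta/2$ on the unit ball.

Let $N$ be the net in (F1), dilated by the factor 2. Every unit vector has inner product at least 1 with some point of $N$, so the convex hull of $N$ contains the unit ball. Since $F$ is convex, it suffices to bound $F$ on $N$.

Fix $p\in N$. Then $(a_i^\top p)^2\le4(\xi^2+\zeta^2)$, where $\xi=a_i^\top x$ and $\zeta$ are independent standard normal variables. Hence

$$\mathbb E F(p)\le\mathbb E\big(8\xi^2+8\zeta^2-\xi^2/\rho^2\big)_+ .$$

The right side depends only on $\rho$, and tends to 0 as $\rho\to0$ by dominated convergence. Choose $\rho$ to make it at most $\delta/4$. The summands of $F(p)$ lie between 0 and $2(a_i^\top p)^2$, so their sub-exponential norm is bounded by an absolute constant. By (F2), $\max_N F\le\delta/2$ except with probability $2\cdot5^n\exp(-cm)$, and hence w.h.p. ∎

The rest of the geometry is deterministic.

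**Lemma 2.** *If (1) and (2) hold, then all $z,y\in\mathcal B(\rho/3)$ satisfy*

$$e(z,y)\le2\delta\|y-x\|^2-\tfrac{1-3\delta}2\|z-y\|^2 .$$

*Proof.* Reflect $z$ through $y$ to obtain $z'=2y-z\in\mathcal B(\rho)$. The gradient terms in $e(z,y)$ and $e(z',y)$ cancel, so

$$
\begin{aligned}
e(z,y)+e(z',y)&=2\ell(y)-\ell(z)-\ell(z')\\
&\le(1+\delta)\|y-x\|^2-(1-\delta)\big(\|y-x\|^2+\|z-y\|^2\big).
\end{aligned}
$$

Here we applied (1) to $\ell(y)=-e(y,x)$, applied (2) to $z$ and $z'$, and used the parallelogram law. Now add $-e(z',y)\le\frac{1+\delta}2\|z-y\|^2$, which is again (1). ∎

Dropping the last term in Lemma 2, or setting $z=x$, gives for $z,y\in\mathcal B(\rho/3)$

$$e(z,y)\le2\delta\|y-x\|^2,\qquad e(x,y)\le-\tfrac{1-7\delta}2\|y-x\|^2.\tag{3}$$

The second inequality is restricted strong convexity. The first says that any violation of convexity is small on the same scale $\|y-x\|^2$. A little slack in the second will therefore absorb the first.

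## III. Accelerated Gradient Flow for Solving Phase Retrieval

The method of [1] is as follows.

> **Algorithm 1** (accelerated reshaped Wirtinger flow [1, Algorithm 2])
>
> Set $q=\sqrt{\mu/L}$, and let $z_0=y_0$ be the spectral estimate of Appendix I. For $t=0,1,\dots$, compute
>
> $$z_{t+1}=y_t-\tfrac1L\nabla\ell(y_t),\qquad y_{t+1}=z_{t+1}+\tfrac{1-q}{1+q}(z_{t+1}-z_t).$$

We choose the sign of $x$ so that $\langle z_0,x\rangle\ge0$. This does not affect Lemma 1, because $\ell$ is even.

**Theorem 1.** *Fix $0<\mu<1<L$. With high probability, Algorithm 1 satisfies, for all $t\ge0$,*

$$
\begin{aligned}
\ell(z_t)\le{}&(1-q)^t\Big[\ell(z_0)+\frac\mu2\|z_0-x\|^2\Big]\\
&+\sum_{l=0}^{t-1}(1-q)^{t-l}\Big[\min\{e(z_l,y_l),0\}-\frac{\sqrt{\mu L}}2\|z_l-y_l\|^2\Big].
\end{aligned}\tag{4}
$$

Bounding $\min\{e,0\}$ by $e$ gives exactly the inequality of [1, Theorem 2]. Bounding it by 0 shows that the whole sum may be deleted.

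The range $\mu<1<L$ includes every choice allowed in [1]. There, $\mu$ and $L$ are numerical constants such that, w.h.p., $-e(z,y)\le\frac L2\|z-y\|^2$ everywhere and $e(x,y)\le-\frac\mu2\|y-x\|^2$ near $x$. Almost surely all $b_i>0$, so $\ell(x+h)=\frac1{2m}\sum_i(a_i^\top h)^2$ for sufficiently small $h$. The two conditions thus force $\mu\le\frac1m\sum_i b_i^2\le L$. This average falls on each side of 1 with probability tending to $\frac12$, so $\mu<1<L$.

To prove the theorem, put

$$v_t=y_t+\frac{y_t-z_t}q,\qquad E_t=\ell(z_t)+\frac\mu2\|v_t-x\|^2 .$$

This definition and the momentum update give

$$z_0=v_0,\qquad y_t=\frac{z_t+qv_t}{1+q},\qquad z_{t+1}=(1-q)z_t+qv_{t+1}.\tag{5}$$

In particular, $z_t$ and $y_t$ lie in the convex hull of $v_0,\dots,v_t$.

**Lemma 3.** *If (1) holds and $1+\delta\le L$, then*

$$E_{t+1}\le(1-q)\Big[E_t+e(z_t,y_t)-\frac{\sqrt{\mu L}}2\|z_t-y_t\|^2\Big]+q\Big[e(x,y_t)+\frac\mu2\|y_t-x\|^2\Big].$$

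*Proof.* Omit the index $t$, and let $g=\nabla\ell(y)$ and $u=(1-q)z+qx$. By (5), $z_{t+1}-u=q(v_{t+1}-x)$. By (1), $\ell(z_{t+1})\le\ell(y)-\frac1{2L}\|g\|^2$. Since $Lq^2=\mu$,

$$E_{t+1}=\ell(z_{t+1})+\frac L2\Big\|y-u-\frac gL\Big\|^2\le\ell(y)+\langle g,u-y\rangle+\frac L2\|y-u\|^2 .$$

By the definition of $e$,

$$\ell(y)+\langle g,u-y\rangle=(1-q)\big[\ell(z)+e(z,y)\big]+q\,e(x,y).$$

Moreover, $y-u=q\big[(1-q)(v-x)+q(y-x)\big]$, so

$$\frac L2\|y-u\|^2=\frac\mu2\Big[(1-q)\|v-x\|^2+q\|y-x\|^2-q(1-q)\|v-y\|^2\Big].$$

Add the last two identities and use $\mu q\|v-y\|^2=\sqrt{\mu L}\,\|z-y\|^2$. ∎

*Proof of Theorem 1.* Take $\delta=\min\{L-1,\ q(1-\mu)/7\}$ in Lemma 1, and set $r=\rho/3$. By that lemma and Proposition 1 in the appendix, w.h.p. (1) and (2) hold and $\|z_0-x\|\le qr/2$. On this event,

$$E_0\le L\|z_0-x\|^2\le\mu r^2/2 .$$

Suppose that $E_0,\dots,E_t\le\mu r^2/2$. Then $v_0,\dots,v_t\in\mathcal B(r)$, so $z_t,y_t\in\mathcal B(r)$ by (5), and (3) applies. Its first inequality gives

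$$e(z_t,y_t)\le\min\{e(z_t,y_t),0\}+2\delta\|y_t-x\|^2 .$$

Insert this and the second inequality of (3) into Lemma 3. The total coefficient of $\|y_t-x\|^2$ is

$$2\delta(1-q)-\frac q2(1-7\delta-\mu)=\frac{(4+3q)\delta-q(1-\mu)}2\le0 .$$

Therefore

$$E_{t+1}\le(1-q)\Big[E_t+\min\{e(z_t,y_t),0\}-\frac{\sqrt{\mu L}}2\|z_t-y_t\|^2\Big].\tag{6}$$

In particular $E_{t+1}\le E_t$, so by induction (6) holds for every $t$. Iterating it and using $\ell(z_t)\le E_t$ proves (4). ∎

**Remark.** The other guarantees in [1], which assume $\mu L<1$, also follow from Section II. Choose $\delta$ with $1+\delta\le L$ and $1-7\delta\ge1/L$. Then (1), (2) and (3) give three of the four properties in [1, Lemma 2]. For $y\in\mathcal B(\rho/3)$ and $g=\nabla\ell(y)$, (3) also gives the fourth:

$$\ell(y)\le\langle g,y-x\rangle-\tfrac1{2L}\|y-x\|^2\le\tfrac L2\|g\|^2 .$$

Together with (1), this yields

$$0\le\ell(y-\mu g)\le\ell(y)-\tfrac\mu2\|g\|^2\le\big(1-\tfrac\mu L\big)\ell(y).$$

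Hence $\mu\|g\|^2\le2\ell(y)\le2\langle g,y-x\rangle$, which implies $\|y-\mu g-x\|\le\|y-x\|$. Plain gradient steps of size $\mu$ thus stay in the ball and contract the loss by the factor $1-\mu/L$. This is [1, Theorem 1].

## IV. Conclusion

Near the signal, the accelerated guarantee for **(P)** rests on two inequalities: a global upper bound on curvature, and local quadratic growth with almost the same constant. By reflection, they make the non-convexity too small to affect Nesterov's rate. As in [1], the result concerns real Gaussian measurements. The constant in $m\ge Cn$ depends on $\mu$ and $L$, and we have not tried to optimize it.

## Appendix I. Initialization via Spectral Method

The starting point of [1], [2] is $z_0=\lambda_0\tilde z$, where $\tilde z$ is a unit leading eigenvector of $Y$ and

$$\lambda_0=\frac{\frac1m\sum_i b_i}{\frac1m\sum_i\|a_i\|_1/n},\qquad Y=\frac1m\sum_i b_i\,a_ia_i^\top\mathbf 1_{\{\lambda_0<b_i<5\lambda_0\}} .$$

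The next statement is [2, Proposition 1]. For completeness we include the usual proof, which compares $Y$ with matrices whose thresholds are deterministic.

**Proposition 1.** *For each fixed $\tau>0$, w.h.p. $\min_\pm\|z_0\pm x\|\le\tau$.*

*Proof.* For $|s|\le\frac12$, let

$$w_s(b)=b\,\mathbf 1_{\{1-s<b<5(1+s)\}},\qquad Y_s=\frac1m\sum_i w_s(b_i)a_ia_i^\top .$$

By rotational invariance, $\mathbb EY_s=\alpha_sI+\gamma_sxx^\top$, where $\alpha_s=\mathbb E\,w_s(|\xi|)$ and $\gamma_s=\mathbb E\,w_s(|\xi|)(\xi^2-1)$ for a standard normal $\xi$. These numbers are continuous in $s$ and independent of $n$. Also $\gamma_0>0$, since $w_0$ vanishes on $[0,1]$.

Fix $s\in(0,\frac12)$. Both $b_i$ and $\|a_i\|_1/n$ have mean $\sqrt{2/\pi}$ and sub-exponential norm at most that of $\xi$. By (F2), w.h.p. $|\lambda_0-1|\le s$, and then $Y_{-s}\preceq Y\preceq Y_s$. Applying (F3) to $Y_{\pm s}$ gives, w.h.p.,

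$$\|Y-\mathbb EY_0\|\le\kappa(s):=s+\max_\pm\big(|\alpha_{\pm s}-\alpha_0|+|\gamma_{\pm s}-\gamma_0|\big).$$

The inequality $\tilde z^\top Y\tilde z\ge x^\top Yx$ now implies $\gamma_0(1-\langle\tilde z,x\rangle^2)\le2\kappa(s)$. Since $\min_\pm\|\tilde z\pm x\|^2\le2(1-\langle\tilde z,x\rangle^2)$,

$$\min_\pm\|z_0\pm x\|\le s+2\sqrt{\kappa(s)/\gamma_0}.$$

The right side tends to 0 with $s$, so a choice of $s$ depending only on $\tau$ completes the proof. ∎
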